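\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\nint}[1]{\|#1\|_{\Z}}
\newcommand{\cS}{\mathcal{S}}

\title{A dichotomy for the QTT inversion of multilevel band circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $d$-level band circulant matrices of order $2^{dL}$ generated by a fixed stencil with algebraic coefficients, and we ask which of them can be inverted at a cost polynomial in $L$.
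The answer is a condition on the symbol: none of its weighted principal parts may have a real zero with rationally independent coordinates.
If the condition holds, the pseudoinverse is approximated within $2^{-p}$ by a short sum of products of one-dimensional circulant inverses, and a quantized tensor-train (QTT) representation with interleaved digits is computed in time polynomial in $L$ and $p$.
If it fails, every QTT preconditioner with rational cores takes exponentially many bits in $L$.
In that case, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm of any kind computes one entry of the solution within $2^{-p}$ for all QTT right-hand sides.
For example, the upwind scheme satisfies the condition for the velocity $(1,1)$ and violates it for $(1,\sqrt2)$.
We also give the corresponding criterion for Kronecker ranks.
\end{abstract}

\section{Introduction}

The quantized tensor-train (QTT) decomposition~\cite{osel10,khor11,osel11} stores a vector or a matrix on a grid with $N=2^L$ points per direction as a chain of $L$ small tensors.
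Its purpose is to solve discretized differential equations at a cost polynomial in $L$.
For periodic problems in one dimension, Vysotsky and Rakhuba~\cite{vr} proved that the QTT ranks of the inverse of a band circulant are at most the width of the stencil, provided that the symbol has no roots on the unit circle.
They also used these inverses inside an alternating direction implicit (ADI) solver for a three-dimensional problem.
In this paper, we determine how far this approach, or any other, extends to general stencils in several dimensions.

Fix a nonzero Laurent polynomial $f(z)=\sum_u a_uz^u$ in $d$ variables whose coefficients are algebraic numbers.
For $v\in\Z^d$, let $P^v$ be the cyclic shift $(P^vb)_x=b_{x+v}$ of vectors indexed by $x\in(\Z/N\Z)^d$.
Write $\ee(s)=\exp(2\pi\sqrt{-1}\,s)$.
We study the $d$-level band circulant and its symbol
\begin{equation}\label{eq:A}
A=\sum_u a_uP^u,\qquad F(\theta)=\sum_u a_u\,\ee(u\cdot\theta).
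\end{equation}
The plane waves $\psi_k(x)=N^{-d/2}\ee(k\cdot x/N)$ are orthonormal eigenvectors of $A$ with eigenvalues $F(k/N)$.
The pseudoinverse $A^+$ has eigenvalues $F(k/N)^+$, where $\lambda^+=1/\lambda$ for $\lambda\ne0$ and $0^+=0$.

To introduce the format, write $x=\sum_{l=0}^{L-1}2^lx^{(l)}$ with $x^{(l)}\in\{0,1\}^d$.
A QTT representation of a matrix $B$ is a factorization
\begin{equation}\label{eq:qtt}
B_{x,x'}=G_0(x^{(0)},x'^{(0)})\,G_1(x^{(1)},x'^{(1)})\cdots G_{L-1}(x^{(L-1)},x'^{(L-1)}),
\end{equation}
where the \emph{cores} $G_l$ take values in $r_l\times r_{l+1}$ matrices and $r_0=r_L=1$.
The \emph{QTT rank} is the least possible value of $\max_l r_l$.
Vectors are represented in the same way.
Thus the digits of different coordinates are interleaved, as in~\cite{ks18,bk20}.
Cores of sums, products and entrywise products are formed explicitly, and their sizes add or multiply~\cite{osel11}.

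The behaviour of $A^+$ is decided by the leading terms of $F$ under rescalings along rational directions:
\[
F\big(\theta_0+S(t^{w_1}\eta_1,\dots,t^{w_d}\eta_d)^\top\big)=t^\nu\big(Q(\eta)+O(t)\big),\qquad t\to0.
\]
Here $\theta_0\in\R^d$, the matrix $S$ is integer and nonsingular, and the $w_i$ are positive integers.
We call $f$ \emph{rationally elliptic} if no such polynomial $Q\ne0$ has a real zero whose coordinates are linearly independent over $\Q$ (Section~\ref{sec:symbols}).
Our main result is the following dichotomy.
\begin{enumerate}
\item[(a)] If $f$ is rationally elliptic, then QTT cores of a matrix $B$ with $\|B-A^+\|\le2^{-p}$ can be computed in $(L+p)^{O(1)}$ bit operations.
The matrix is built from shifts and the one-dimensional inverses $(\lambda I-P^v)^{-1}$ (Section~\ref{sec:explicit}).
\item[(b)] If $f$ is not rationally elliptic, then for large $L$ every $B$ with $\|A^+A-BA\|\le1/2$ has QTT rank $r$ satisfying
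\[
r\,\big(L+\log_2(2+\|B\|)\big)^d\ge N^c,\qquad c=c(f)>0
\]
(Section~\ref{sec:ranks}).
\item[(c)] If $f$ is not rationally elliptic and $\mathrm{NP}\ne\mathrm{RP}$, then no algorithm computes $(A^+b)_0$ with absolute error $2^{-p}$ in time polynomial in $L$, $p$ and the length of the QTT cores of $b$ (Section~\ref{sec:hard}).
\end{enumerate}
Statement (c) places no restriction on the method or on the format it uses internally.
Hence, if $\mathrm{NP}\ne\mathrm{RP}$, one-dimensional circulant inverses already suffice for every stencil of our class for which this problem is solvable in polynomial time.

Formats that separate the coordinates, such as the sequential QTT format and the Tucker--QTT format of~\cite{vr}, obey a rank dichotomy with a stricter criterion (Theorem~\ref{thm:kron}).
In Section~\ref{sec:examples}, we test both criteria on elliptic, transport, Helmholtz and wave stencils.

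Throughout, $f$ and $d$ are fixed.
All constants, including $c$, $C$ and the exponents of polynomial bounds, may depend on them, and we do not optimize these exponents.
Coefficients that vary with $N$ are treated only in Corollary~\ref{cor:shift}.
Matrix norms are spectral, and $\nint{s}$ is the distance from $s\in\R$ to the nearest integer.
Algorithms read and write complex numbers whose real and imaginary parts are fractions of binary integers.

\emph{Related work.}
Exact rank bounds for one-dimensional inverses are given in~\cite{otz11,kk12,vr}, and QTT representations of shifts and multilevel Toeplitz matrices in~\cite{kkt13}.
In several dimensions, low-rank approximate inverses or solvers are known for Kronecker sums and related structures~\cite{gras04,rakh21,xtz}, and there is a QTT preconditioner of bounded rank for second-order elliptic problems~\cite{bk20}.
Geometric refinement towards a singularity, which we use in Section~\ref{sec:explicit}, underlies the rank bounds of~\cite{ks18,mrs}.
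These works give sufficient conditions.

In the other direction, Hasegawa~\cite{has} bounds the ranks of powers of positive definite Kronecker sums from below through submatrices of the array of eigenvalues.
We use the same type of certificate in Section~\ref{sec:ranks}.
Power growth of QTT ranks was observed numerically for lattice Green's functions with a Fermi surface in~\cite{ritter,rohshap}.
Hardness results for tensor trains are known for operators designed to encode a computation~\cite{scv}, whereas in (c) the stencil is prescribed.
Conditions on weighted principal parts in fixed coordinates are classical in the theory of Newton polyhedra~\cite{gv}.
We are not aware of an earlier necessary and sufficient condition for polylogarithmic QTT inversion of multilevel circulants.

\section{Symbols of multilevel circulants}\label{sec:symbols}

In this section, no tensor structure is used yet.
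We show that rational ellipticity forces $F$ to vary slowly away from finitely many hyperplanes with rational normals.

\begin{definition}
Let $\theta_0\in\R^d$, let $S$ be a nonsingular integer $d\times d$ matrix, let $w\in\Z_{>0}^d$, and put $t^w=\operatorname{diag}(t^{w_1},\dots,t^{w_d})$.
The corresponding \emph{principal part} of $f$ is the unique polynomial $Q\neq0$ such that, for some integer $\nu\ge0$,
\begin{equation}\label{eq:principal}
F(\theta_0+St^w\eta)=t^\nu\big(Q(\eta)+O(t)\big),\qquad t\to0,
\end{equation}
locally uniformly in $\eta\in\C^d$.
We call $f$ \emph{rationally elliptic} if no principal part has a zero in $\R^d$ with coordinates linearly independent over $\Q$.
We call $f$ \emph{axially elliptic} if no principal part with $S=I$ has a zero in $(\R\setminus\{0\})^d$.
\end{definition}

Note that $Q(t^w\eta)=t^\nu Q(\eta)$.
We use the following facts of real algebraic geometry~\cite{bcr}.
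\begin{itemize}
\item A set defined by a first-order formula over $\R$ is semialgebraic. If the formula has algebraic coefficients, then the set is defined over the real algebraic numbers and, unless empty, contains an algebraic point (Tarski--Seidenberg).
\item A semialgebraic set has finitely many connected components. The points near which it is a $C^2$ manifold form a dense semialgebraic subset.
\item If $g$ and $h$ are continuous semialgebraic functions on a compact semialgebraic set and $h$ vanishes wherever $g$ does, then $|h|^C\le C|g|$ for some $C$ (\L ojasiewicz).
\end{itemize}

\begin{theorem}\label{thm:gradient}
Let $f$ be rationally elliptic.
Then there are $v_1,\dots,v_m\in\Z^d\setminus\{0\}$, including all coordinate vectors, and real numbers $c_1,\dots,c_m$ with algebraic $\ee(c_i)$, such that
\begin{equation}\label{eq:M}
|y\cdot\nabla F(\theta)|\le C\,|F(\theta)|\sum_{i=1}^m\frac{|v_i\cdot y|}{\delta_i(\theta)},\qquad \delta_i(\theta)=\nint{v_i\cdot\theta-c_i},
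\end{equation}
for all $y,\theta\in\R^d$ for which every $\delta_i(\theta)$ is nonzero.
If $f$ is axially elliptic, the same holds with every $v_i$ a coordinate vector.
\end{theorem}

\begin{proof}
We first show that for each $\theta_0$ there is an $n$ such that
\begin{equation}\label{eq:local}
|y\cdot\nabla F(\theta_0+\xi)|\le n\,|F(\theta_0+\xi)|\sum_{v\in\Z^d,\ 0<|v|\le n}\frac{|v\cdot y|}{|v\cdot\xi|}
\end{equation}
for all $y$ and all $|\xi|<1/n$ with nonzero denominators.
Suppose that for every $n$ this fails at some $\xi_n$, $y_n$.

\emph{Step 1: coordinates.}
Pass to a subsequence along which $(v\cdot\xi_n)/(v'\cdot\xi_n)$ converges in $[-\infty,\infty]$ for all nonzero $v,v'\in\Q^d$.
The sets $\{v\in\Q^d: v\cdot\xi_n=O(|v'\cdot\xi_n|)\}$ are subspaces, and they form a chain $0=W_0\subsetneq W_1\subsetneq\dots\subsetneq W_g=\Q^d$.
For $v,v'\in W_s\setminus W_{s-1}$, the ratio above has a finite nonzero limit.

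Choose a basis $u_1,\dots,u_d$ of $\Q^d$ adapted to this chain, scaled so that the matrix with rows $u_i$ has an integer inverse $S$.
Call the set of $i$ with $u_i\in W_s\setminus W_{s-1}$ the $s$-th \emph{group}.
Select an index $i_s$ in each group and put $r_{n,i}=|u_{i_s}\cdot\xi_n|$ for all $i$ in that group.
With $r_n=\operatorname{diag}(r_{n,i})$, we have
\[
\xi_n=Sr_n\eta_n,\qquad r_n\to0,\qquad \eta_n\to\eta^*.
\]
A nonzero rational combination of the $u_i$ from the $s$-th group lies in $W_s\setminus W_{s-1}$.
Hence, within each group, the coordinates of $\eta^*$ are linearly independent over $\Q$.

\emph{Step 2: the limit.}
Expand $F(\theta_0+S\eta)=\sum_a \phi_a\eta^a$.
By Dickson's lemma, the exponents with $\phi_a\ne0$ have a finite set $\mathcal A$ of minimal elements in the componentwise order.
Thus $F(\theta_0+S\eta)=\sum_{a\in\mathcal A}\eta^ah_a(\eta)$, where $h_a$ is entire and $h_a(0)=\phi_a$.
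Write $r_n^a=\prod_ir_{n,i}^{a_i}$.
After passing to a further subsequence, there is $a^0\in\mathcal A$ such that $r_n^{a-a^0}\to\lambda_a\in[0,\infty)$ for all $a\in\mathcal A$.
Let $E=\{a\in\mathcal A:\lambda_a>0\}$.
Then
\[
F_n(\eta):=r_n^{-a^0}F(\theta_0+Sr_n\eta)\longrightarrow Q^*(\eta):=\sum_{a\in E}\lambda_a\phi_a\eta^a
\]
locally uniformly on $\C^d$, so the gradients converge as well.
Write $y_n=Sr_n\hat y_n$, and keep in the sum in~\eqref{eq:local} only one integer multiple of each $u_i$.
For large $n$ we obtain
\[
n\,|F_n(\eta_n)|\sum_i\frac{|\hat y_{n,i}|}{|\eta_{n,i}|}<|\hat y_n\cdot\nabla F_n(\eta_n)|\le C|\hat y_n|.
\]
Therefore $Q^*(\eta^*)=0$.

\emph{Step 3: weights.}
Let $\Lambda\subset\R^d$ consist of the vectors that are constant on groups.
Let $\Lambda_0\subset\Lambda$ be the rational subspace orthogonal to all $a-a^0$, $a\in E$.
Decompose the vector $\ell_n=(-\log r_{n,i})_i$ as $\ell_n'+\mu_n$, with $\ell_n'\in\Lambda_0$ and $\mu_n\in\Lambda\cap\Lambda_0^\perp$.
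The numbers $\mu_n\cdot(a-a^0)$, $a\in E$, determine $\mu_n$ and converge to $-\log\lambda_a$.
So $\mu_n$ has a limit $\mu$.

Consequently, for large $n$, the vector $\ell_n'$ is positive, takes different values on different groups, and satisfies $\ell'_n\cdot(a-a^0)>0$ for $a\in\mathcal A\setminus E$.
These conditions are open and homogeneous, so some integer vector $w\in\Lambda_0$ satisfies them too.
The principal part for $\theta_0,S,w$ is then $Q=\sum_{a\in E}\phi_a\eta^a$.
It vanishes at the point $\eta'$ with $\eta'_i=\exp(-\mu_i)\eta_i^*$, and hence at $t^w\eta'$ for all $t>0$.

The coordinates of $\eta'$ are still independent within each group, and different groups have different weights.
Thus $v\cdot t^w\eta'$ is a nonzero polynomial in $t$ for each nonzero $v\in\Q^d$.
For all but countably many $t$, the zero $t^w\eta'$ has rationally independent coordinates.
This contradiction proves~\eqref{eq:local}.

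For axially elliptic $f$, we prove~\eqref{eq:local} with the sum restricted to coordinate vectors.
Take $S=I$ and $r_{n,i}=|\xi_{n,i}|$, and let every index form its own group, so that $\eta^*\in\{\pm1\}^d$ along a subsequence.
Steps~2 and~3, without the requirement of different weights, give a zero $\eta'$ of $Q$ with nonzero coordinates.
This is again a contradiction.

\emph{Step 4: the global inequality.}
Finitely many of the neighbourhoods in~\eqref{eq:local} cover $\R^d/\Z^d$.
Collecting the corresponding pairs $(v,v\cdot\theta_0)$ and using $\nint{v\cdot\xi}\le|v\cdot\xi|$, we get~\eqref{eq:M} with real $c_i$.
Put $z_j=\ee(\theta_j)$ and $\omega_i=\ee(c_i)$.
Then $4\delta_i\le|z^{v_i}-\omega_i|\le2\pi\delta_i$, and $\nabla F/(2\pi)$ is a Laurent polynomial in $z$ with algebraic coefficients.
For fixed $v_i$, the existence of $C$ in~\eqref{eq:M} is therefore a first-order property of $(\omega_1,\dots,\omega_m)$ with algebraic coefficients.
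Hence the $\omega_i$ can be chosen algebraic.
\end{proof}

From now on, when we say that~\eqref{eq:M} holds, we mean that it holds with $v_i$ and $c_i$ as in Theorem~\ref{thm:gradient}.
The next two lemmas are proved in Appendix~\ref{app:symbols}.
They also cover points where some $\delta_i$ vanish.

\begin{lemma}\label{lm:slow}
If~\eqref{eq:M} holds, then there is $\kappa>0$, depending only on $C$ and $m$, such that
\[
|F(\theta+y)-F(\theta)|\le\tfrac12|F(\theta)|\qquad\text{whenever } |v_i\cdot y|\le\kappa\,\delta_i(\theta)\text{ for all } i.
\]
\end{lemma}

\begin{lemma}\label{lm:baker}
If~\eqref{eq:M} holds, then every nonzero eigenvalue of $A$ has modulus at least $N^{-C}$.
\end{lemma}

\section{Explicit QTT representation}\label{sec:explicit}

We now prove statement (a).
The building block is the inverse of a two-point stencil along a lattice direction,
\[
R_v(\lambda)=(\lambda I-P^v)^{-1}.
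\]
For $d=1$, $v=\pm1$ and $|\lambda|\neq1$, it is the simplest case of~\cite{vr}.
For general $v$, we keep track of carries, as is done for shifts in~\cite{kkt13}.

\begin{proposition}\label{prop:resolvent}
Let $\lambda^N\ne1$.
For $\tau\in\{0,1\}$, put
\[
\begin{aligned}
g_l(\tau)&=\lambda^{2^l(1-\tau)}, & \chi&=(\lambda^N-1)^{-1} &&\text{if }|\lambda|\le1,\\
g_l(\tau)&=\lambda^{-2^l\tau}, & \chi&=\lambda^{-1}(1-\lambda^{-N})^{-1} &&\text{if }|\lambda|>1.
\end{aligned}
\]
Then $\chi^{-1}R_v(\lambda)$ has a QTT representation with the cores
\[
G_l(x^{(l)},x'^{(l)})_{\gamma,\gamma'}=\sum_{\tau\in\{0,1\}:\ x^{(l)}+\tau v+\gamma=x'^{(l)}+2\gamma'}g_l(\tau),
\]
indexed by $\gamma,\gamma'\in\Z^d$ with $|\gamma_j|,|\gamma'_j|\le|v_j|$.
In the first core we set $\gamma=0$, and in the last core we sum over $\gamma'$.
In particular, the QTT rank is at most $\prod_j(2|v_j|+1)$.
\end{proposition}

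\begin{proof}
Since $P^{Nv}=I$, we have $R_v(\lambda)=(\lambda^N-1)^{-1}\sum_{n=0}^{N-1}\lambda^{N-1-n}P^{nv}$.
If $n$ has binary digits $\tau_l$, the coefficient of $P^{nv}$ equals $\chi\prod_lg_l(\tau_l)$.
The entry $(P^{nv})_{x,x'}$ is $1$ if $x+nv\equiv x'\pmod N$ and $0$ otherwise.
The cores test this congruence digit by digit.
The carries are uniquely determined, and by induction they stay in the stated range.
\end{proof}

In the same way, every shift $P^u$ has QTT rank at most $2^d$.
By an \emph{arc} we mean a proper subset $J\subset\Z/N\Z$ of consecutive residues.
Let $\Pi_v(J)$ be the orthogonal projector onto the span of the $\psi_k$ with $v\cdot k\in J$.
The following lemma is proved in Appendix~\ref{app:explicit}.

\begin{lemma}\label{lm:arc}
For every arc $J$ and integer $q\ge2$, there are $O(Lq)$ pairs $(\beta_j,\lambda_j)$ such that
\[
\Big\|\Pi_v(J)-\sum_j\beta_jR_v(\lambda_j)\Big\|\le CN2^{-q},\qquad |\beta_j|\le(Cq)^q,\qquad\tfrac12\le|\lambda_j|\le2,\qquad|\lambda_j^{\pm N}-1|\ge\tfrac12.
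\]
They can be computed to $n$ digits in time polynomial in $L$, $q$ and $n$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose that~\eqref{eq:M} holds, as it does for every rationally elliptic $f$.
Then for all $L,p\ge1$ there is a matrix
\begin{equation}\label{eq:adi}
B=\sum_{s=1}^{K}\beta_s\,P^{u_s}\prod_{i=1}^mR_{v_i}(\lambda_{s,i}),\qquad K\le(L+p)^{C},
\end{equation}
with $\|B-A^+\|\le2^{-p-1}$.
Each term has QTT rank $O(1)$.
Rational QTT cores of a matrix within $2^{-p}$ of $A^+$ can be computed in $(L+p)^{O(1)}$ bit operations.
\end{theorem}

\begin{proof}
Decrease the constant of Lemma~\ref{lm:slow} so that $\kappa|v_i|_1\le1$ for all $i$.
For each $i$, partition $\Z/N\Z$ into $O(L)$ arcs such that any two residues $a,a'$ of one arc satisfy
\[
\nint{(a-a')/N}\le\kappa\nint{a/N-c_i}.
\]
To do so, take single residues within distance $O(1/\kappa)$ of $Nc_i$, and let the lengths grow geometrically further away.
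Each choice of arcs $J_1,\dots,J_m$ defines a \emph{cell} and a projector,
\[
\mathcal C=\{k:\ v_i\cdot k\in J_i\text{ for all }i\},\qquad\Pi_{\mathcal C}=\prod_i\Pi_{v_i}(J_i).
\]
These $O(L^m)$ cells partition the frequencies.

Let $k,k'$ lie in one cell, and choose $y\equiv(k'-k)/N \pmod{\Z^d}$ with $|y|_\infty\le1/2$.
The coordinate vectors are among the $v_i$, so $|y|_\infty\le\kappa/2$.
Hence $|v_i\cdot y|\le1/2$, and $|v_i\cdot y|=\nint{v_i\cdot y}\le\kappa\delta_i(k/N)$ for every $i$.

Pick a point $k$ in each nonempty cell and put $\mu_{\mathcal C}=F(k/N)$.
By Lemma~\ref{lm:slow}, either $\mu_{\mathcal C}=0$ and $F$ vanishes on the whole cell, or $|1-F/\mu_{\mathcal C}|\le1/2$ on it.
By Lemma~\ref{lm:baker},
\begin{equation}\label{eq:neumann}
\Big\|A^+-\sum_{\mu_{\mathcal C}\ne0}\Pi_{\mathcal C}\,\frac1{\mu_{\mathcal C}}\sum_{j=0}^{n-1}\Big(I-\frac{A}{\mu_{\mathcal C}}\Big)^j\Big\|\le2^{1-n}N^C.
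\end{equation}
This is at most $2^{-p-2}$ for some $n=O(L+p)$.
Each polynomial in $A$ in~\eqref{eq:neumann} is a combination of $O(n^d)$ shifts with coefficients of modulus $N^{O(n)}$.
Replace each factor $\Pi_{v_i}(J_i)$ using Lemma~\ref{lm:arc}, with $q=O(Ln)$ large enough to keep the additional error below $2^{-p-2}$.
Expanding the products gives~\eqref{eq:adi} with $K=O(L^mn^d(Lq)^m)$.
Proposition~\ref{prop:resolvent} bounds the rank of each term.

It remains to check the cost.
Finding a point of a cell, or showing that the cell is empty, is an integer linear program in $d+m$ variables.
For a fixed number of variables, it is solved in polynomial time~\cite{lenstra}.
By Lemma~\ref{lm:baker}, the equality $\mu_{\mathcal C}=0$ is decided by computing $O(L)$ digits.
The entries of the cores are explicit and have modulus at most $2^{(L+p)^{O(1)}}$.
It therefore suffices to compute and round them to $(L+p)^{O(1)}$ digits.
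\end{proof}

\begin{corollary}\label{cor:shift}
Let $f$ be rationally elliptic with $\operatorname{Re}F\ge0$ on $\R^d$, and let $s>0$ be rational.
Then QTT cores of a matrix within $2^{-p}$ of $(A+sI)^{-1}$ can be computed in time polynomial in $L$, $p$ and the length of $s$.
\end{corollary}

\begin{proof}
We have $|F+s|\ge\max(|F|,s)$.
Thus $F+s$ satisfies~\eqref{eq:M} with the same data as $F$, and the bound $s$ replaces Lemma~\ref{lm:baker} in the proof above.
\end{proof}

\section{Lower QTT rank bounds}\label{sec:ranks}

This section proves statement (b).
When rational ellipticity fails, a magnified copy of $F$ nearly vanishes along a curve of irrational slope.
The next lemma, proved in Appendix~\ref{app:ranks}, makes this precise.
Put $\alpha_*=\sum_{k\ge1}2^{-k^2}$.

\begin{lemma}\label{lm:curve}
Suppose that $f$ is not rationally elliptic.
Then there are a principal part $Q$ with data $\theta_0,S,w$, a point $\eta^0\in\R^d$, a coordinate subspace $H\subset\R^d$ containing the first two axes, numbers $\alpha\ne0$, $\rho>0$, $C_0\in\Z_{>0}$, and a curve $\gamma\colon[-\rho,\rho]\to H$ such that
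\begin{gather}
Q(\eta^0+\gamma(s))=0,\qquad\gamma_1(s)=s,\qquad\gamma(s)=O(|s|),\qquad\gamma_2(s)=\alpha s+O(s^2),\label{eq:curve}\\
|Q(\eta^0+y)|\ge|y_2-\gamma_2(y_1)|^{C_0}\qquad\text{for } y\in H,\ |y|_\infty\le\rho.\label{eq:loj}
\end{gather}
The points $\theta_0$ and $\eta^0$ can be computed to $n$ digits in time $n^{O(1)}$.
Moreover, either $w_1=w_2$ and $\alpha$ is a positive algebraic irrational number, or $w_1\ne w_2$ and $\alpha=\alpha_*$.

If instead $f$ is not axially elliptic, then, after renumbering the variables, \eqref{eq:curve} and~\eqref{eq:loj} hold with $S=I$ and some $\alpha\ne0$.
\end{lemma}

We transfer this picture to the grid.
Let $T$ be a large integer, $t=2^{-T}$, and $L\ge(w_{\max}+1)T$, where $w_{\max}=\max_iw_i$.
Choose $k^0\in\Z^d$ with $|k^0-N(\theta_0+St^w\eta^0)|_\infty\le1$, and set
\[
\theta(y)=k^0/N+St^wy,\qquad\Phi(y)=t^{-\nu}F(\theta(y)).
\]
For $y\in t\Z^d$, the point $\theta(y)$ belongs to $N^{-1}\Z^d$.
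By~\eqref{eq:principal}, $\Phi(y)=Q(\eta^0+y)+O(t)$ for complex $|y|\le1$.
So~\eqref{eq:loj} gives
\begin{equation}\label{eq:away}
|\Phi(y)|\ge|y_2'-\gamma_2(y_1')|^{C_0}-O(t)\qquad\text{if } y=y'+O(t)\text{ and }y'\in H\text{ is small}.
\end{equation}

Let $D$ be a power of two that is at least the number of monomials of $f$.
Let $\bar y$ be the result of rounding the coordinates of $\gamma(s)$ down to $t\Z$, where $s$ is small.
We claim that
\begin{equation}\label{eq:peak}
0<|\Phi(y)|\le Ct\qquad\text{for some } y\in\bar y+t\{0,\dots,D-1\}^d.
\end{equation}
The upper bound holds on the whole box.
For the lower bound, note that $\Phi(\bar y+tn)=\sum_ua_u'\zeta_u^n$ with $a'_u\ne0$ and $(\zeta_u)_j=\ee((S^\top u)_jt^{w_j+1})$.
For large $T$, the points $\zeta_u\in\C^d$ are distinct.
Some polynomial of degree less than $D$ vanishes at all of them except one.
Hence the sum cannot vanish for all $n\in\{0,\dots,D-1\}^d$.

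We call $B$ a \emph{preconditioner} if $\|A^+A-BA\|\le1/2$.
For invertible $A$, this means $\|I-BA\|\le1/2$.
The matrix $B$ need not be a circulant.
Every matrix within a small constant distance of $A^+$ is a preconditioner.

\begin{theorem}\label{thm:lower}
Suppose that $f$ is not rationally elliptic.
Then there is $c>0$ such that, for all large $L$, the QTT rank $r$ of every preconditioner $B$ satisfies
\[
r\,\big(L+\log_2(2+\|B\|)\big)^d\ge N^c.
\]
In particular, rational QTT cores of a preconditioner take at least $N^{c'}$ bits for some $c'>0$.
\end{theorem}

\begin{proof}
If $w_1=w_2$, let $g$ be the degree of $\alpha$; otherwise let $g=1$.
Put
\[
C_1=C_0(2g+4),\qquad T=\Big\lfloor\frac L{w_{\max}+1}\Big\rfloor,\qquad R=2^{\lfloor T/(C_1+2)\rfloor},\qquad\sigma=R^{-g-3}.
\]
Then $t\le R^{-C_1-2}\le\sigma^2$.
For $a=1,\dots,R$, take a point $y^a=\gamma(a\sigma)+O(t)$ of $t\Z^d$ as in~\eqref{eq:peak}.

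We split $y^a=\hat y^a+\check y^a$ into a coarse part and a fine part.
Let $\bar w=\max(w_1,w_2)$.
Set $\hat y^a_j=y^a_j$ if $w_j<\bar w$, and $\hat y^a_j=0$ if $w_j>\bar w$.
For the indices with $w_j=\bar w$, there are two cases.
\begin{itemize}
\item If $w_1=w_2$, let $\hat y_j^a$ be a multiple of $\sigma$ nearest to $y_j^a$, and define $l$ by $2^{-l}=t^{\bar w}\sigma$.
\item If $w_1\ne w_2$, let $\hat y_j^a=0$, and define $l$ by $2^{-l}=t^{\bar w}$.
\end{itemize}
In both cases $0<l<L$, $t^w\hat y^a\in2^{-l}\Z^d$ and $t^w\check y^a=O(2^{-l})$.
The mixed points $y^{ab}=\hat y^a+\check y^b$ belong to $t\Z^d$, have size $O(R\sigma)$, and lie within $O(t)$ of $H$.
Splitting $k^0/N$ as well, we can write
\begin{equation}\label{eq:split}
\theta(y^{ab})=\theta'_a+\theta''_b,\qquad\theta_a'\in2^{-l}\Z^d,\qquad\theta_b''=O(2^{-l}).
\end{equation}

Let $a\ne b$.
If $w_1=w_2$, then $y_1^{ab}=a\sigma+O(t)$ and $y_2^{ab}\equiv\alpha b\sigma+O(R^2\sigma^2)\pmod\sigma$.
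Liouville's inequality gives $\nint{(a-b)\alpha}\ge R^{-g}$ for large $R$.
If $w_1\ne w_2$, then $(y_1^{ab},y_2^{ab})$ equals $(a\sigma,\alpha b\sigma)$ or $(b\sigma,\alpha a\sigma)$ up to $O(R^2\sigma^2)$.
In both cases,
\[
|y_2^{ab}-\gamma_2(y_1^{ab})|\ge\sigma R^{-g}-O(R^2\sigma^2)\ge R^{-2g-4}.
\]
By~\eqref{eq:away} and~\eqref{eq:peak},
\[
|\Phi(y^{ab})|\ge\tfrac12R^{-C_1}\quad(a\neq b),\qquad0<|\Phi(y^{aa})|\le CR^{-C_1-2}.
\]

Now consider
\[
\beta(\theta)=N^{-d}\sum_{x,x'\in\{0,\dots,N-1\}^d}B_{x,x'}\,\ee(\theta\cdot(x'-x)),\qquad\mathcal M_{ab}=t^\nu\beta(\theta(y^{ab})).
\]
Since $\beta(k/N)=\psi_k^*B\psi_k$, we have $|1-\beta F|\le1/2$ at all grid frequencies where $F\ne0$.
Hence $|\mathcal M_{aa}|\ge cR^{C_1+2}$, while $|\mathcal M_{ab}|\le3R^{C_1}$ for $a\ne b$.
For large $R$, every matrix that differs from $\mathcal M$ by at most $1$ in each entry is strictly diagonally dominant, so it has rank $R$.

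On the other hand, write $x=x_{\rm lo}+2^lx_{\rm hi}$ with $x_{\rm lo}\in\{0,\dots,2^l-1\}^d$.
By~\eqref{eq:qtt},
\[
B_{x,x'}=\sum_{s=1}^rX_s(x_{\rm lo},x'_{\rm lo})\,Y_s(x_{\rm hi},x'_{\rm hi}).
\]
Put $\Delta_{\rm lo}=x'_{\rm lo}-x_{\rm lo}$ and $\Delta_{\rm hi}=x'_{\rm hi}-x_{\rm hi}$.
By~\eqref{eq:split},
\[
\ee\big(\theta(y^{ab})\cdot(x'-x)\big)=\ee(\theta'_a\cdot\Delta_{\rm lo})\;\ee(\theta''_b\cdot\Delta_{\rm lo})\;\ee(2^l\theta_b''\cdot\Delta_{\rm hi}).
\]
The argument of the middle factor is $O(1)$.
Replace this factor by its Taylor polynomial of degree less than $q$, which is a combination of at most $q^d$ products $(\theta_b'')^n\Delta_{\rm lo}^n$, $n\in\Z_{\ge0}^d$.
For each $s$ and $n$, the sum over the low digits then depends only on $a$, and the remaining factor depends only on $b$.
The resulting matrix has rank at most $rq^d$.

Its entries differ from those of $\mathcal M$ by at most $N^d\|B\|C^q/q!$.
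This is at most $1$ for some $q=O(L+\log_2(2+\|B\|))$.
Thus $rq^d\ge R$, and $R$ is at least a fixed positive power of $N$.

Finally, if the cores take $n$ bits, then $r$, $L$ and $\log_2(2+\|B\|)$ are all $O(n)$.
\end{proof}

\begin{corollary}\label{cor:equiv}
Inequality~\eqref{eq:M} holds if and only if $f$ is rationally elliptic.
\end{corollary}

\begin{proof}
If~\eqref{eq:M} holds, Theorem~\ref{thm:upper} and Lemma~\ref{lm:baker} give preconditioners of rank $L^{O(1)}$ and norm $N^{O(1)}$.
By Theorem~\ref{thm:lower}, $f$ is rationally elliptic.
The converse is Theorem~\ref{thm:gradient}.
\end{proof}

Define the \emph{Tucker rank} of $B$ as the least $r$ such that, for every $j$, one can write $B=\sum_{s=1}^rX_s\otimes Y_s$ with $X_s$ acting on the coordinate $x_j$ and $Y_s$ on the other coordinates.
It is at most the Kronecker rank, and at most the square of the rank in the sequential QTT format.

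\begin{theorem}\label{thm:kron}
If $f$ is axially elliptic, then $A^+$ is approximated within $2^{-p}$ by a sum of $(L+p)^{O(1)}$ Kronecker products of one-level circulants of QTT rank $O(1)$.
Otherwise, there is $c>0$ such that for all large $L$ every preconditioner has Tucker rank at least $N^c$.
\end{theorem}

\begin{proof}
In the first case, all $v_i$ in~\eqref{eq:adi} can be taken to be coordinate vectors, so every term is such a Kronecker product.

In the second case, use the last part of Lemma~\ref{lm:curve} and the proof of Theorem~\ref{thm:lower} with $g=1$.
Let $y^{ab}$ take its second coordinate from $y^a$ and the others from $y^b$.
The estimates for the case $w_1\neq w_2$ show that $\mathcal M$ has rank $R$.
If $B$ has Tucker rank $r$, then $\beta$ is a sum of $r$ products of a function of $\theta_2$ and a function of the other variables.
Since $S=I$, it follows that $R\le r$.
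\end{proof}

\section{Hardness of solving linear systems}\label{sec:hard}

Large ranks do not rule out a fast solver that works in another format.
We therefore consider the following problem, with $f$ fixed.
\begin{quote}
$\textsc{Solve}(f)$: given $L$, $p$ and rational QTT cores of a vector $b$, compute $(A^+b)_0$ with absolute error at most $2^{-p}$.
\end{quote}
Polynomial time means time polynomial in $L$, $p$ and the length of the cores.

We reduce from \textsc{Exact Cover}, which is NP-complete~\cite{karp}: given $M\in\{0,1\}^{n\times n}$, decide whether $Mx=(1,\dots,1)^\top$ has a solution $x\in\{0,1\}^n$.
The main step, proved in Appendix~\ref{app:hard}, shows that it is hard to tell whether a set of small QTT rank comes close to a fixed line.

\begin{lemma}\label{lm:line}
Let $\alpha$ be a fixed positive algebraic irrational number, or let $\alpha=\alpha_*$.
From $M$ one can compute in polynomial time an integer $m$ and QTT cores of the indicator of a set $\cS\subset\{0,\dots,2^m-1\}^2$ with the following properties.
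\begin{enumerate}
\item If the instance is solvable, then $|Y-\alpha X|\le1$ for some $(X,Y)\in\cS$.
\item Otherwise, $|Y-\alpha X|\ge8$ for all $(X,Y)\in\cS$.
\end{enumerate}
For $\alpha=\alpha_*$, we have $\cS=\cS_1\times\cS_2$, and cores are computed for both factors.
\end{lemma}

We also need to pass from frequencies to grid values.
The next lemma, also proved in Appendix~\ref{app:hard}, follows from the QTT approximation of the Fourier matrix by Chen and Lindsey~\cite{cl}.

\begin{lemma}\label{lm:fourier}
Fix an integer $d\times d$ matrix $S$.
Given $p$ and rational QTT cores of a vector $g$, one can compute in polynomial time QTT cores of the vector $x\mapsto\sum_kg_k\,\ee(Sk\cdot x/N)$, up to an entrywise error $2^{-p}$.
\end{lemma}

\begin{theorem}\label{thm:hard}
If $f$ is rationally elliptic, then $\textsc{Solve}(f)$ is solvable in polynomial time.
Otherwise, a polynomial-time algorithm for $\textsc{Solve}(f)$ implies $\mathrm{NP}=\mathrm{RP}$.
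\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:upper}, because $\log(2+\|b\|)$ is polynomially bounded in the input length.
For the second, take the data of Lemma~\ref{lm:curve} and apply Lemma~\ref{lm:line} to an instance $M$.
By adding leading zeros, we may assume that $m$ is large.
Put
\[
\sigma=2^{-3m},\quad q=12(2C_0+1)m,\quad h=2^{-q},\quad T=(C_0+2)q,\quad L=(w_{\max}+1)T,
\]
and define $t$, $\theta(y)$ and $\Phi$ as in Section~\ref{sec:ranks}.

\emph{Step 1: the frequencies.}
Consider the points
\begin{equation}\label{eq:points}
y=\sigma(X,Y,0,\dots,0)+y^-+tn,\qquad(X,Y)\in\cS,\quad n\in\prod_{j=1}^d\{0,\dots,N_j-1\},
\end{equation}
where
\[
(y_j^-,N_j)=\begin{cases}
(0,\ D)&\text{if $j=1$ or the $j$-th axis is not in $H$},\\
(-2\sigma,\ 4\sigma/t)&\text{if }j=2,\\
(-2^{-m},\ 2^{1-m}/t)&\text{otherwise}.
\end{cases}
\]
They belong to $t\Z^d$, have size $O(2^{-m})$, and lie within $O(t)$ of $H$.

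The singularity of $1/\Phi$ may be too weak to affect the size of a sum over these points.
We therefore detect it by a difference of high order.
With $\mathbf e_2$ the second coordinate vector, let
\[
\Delta(y)=\sum_{j=0}^q(-1)^j\binom qj\Phi(y+jh\mathbf e_2)^+.
\]

Suppose that the instance is not solvable.
Every point~\eqref{eq:points} satisfies $|y_2-\gamma_2(y_1)|\ge6\sigma-O(2^{-4m})\ge5\sigma$, so $|\Phi(y)|\ge2\sigma^{C_0}$ by~\eqref{eq:away}.
The gradient of $\Phi$ is bounded in a fixed complex neighbourhood of the origin.
Hence $|\Phi(y+\zeta\mathbf e_2)|\ge\sigma^{C_0}$ for complex $|\zeta|\le2\sigma^{C_0+1}$.
Since $qh\le\sigma^{C_0+1}$, Cauchy's estimate for the $q$-th derivative of $1/\Phi$ gives
\begin{equation}\label{eq:no}
|\Delta(y)|\le h^q\,q!\,\sigma^{-C_0-(C_0+1)q}\le\big(qh\sigma^{-2C_0-1}\big)^q\le2^{-q^2/2}.
\end{equation}

Suppose that the instance is solvable, and take $(X,Y)\in\cS$ with $|Y-\alpha X|\le1$.
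For $s=\sigma X$, we have $|\gamma_2(s)-\sigma Y|\le3\sigma/2$ and $\gamma(s)=O(2^{-2m})$.
So the whole box in~\eqref{eq:peak} consists of points~\eqref{eq:points}, and one of them satisfies $0<|\Phi(y)|\le Ct$.
For $1\le j\le q$, inequality~\eqref{eq:away} with $y'=\gamma(s)+jh\mathbf e_2$ gives $|\Phi(y+jh\mathbf e_2)|\ge h^{C_0}/2$.
For this point,
\begin{equation}\label{eq:yes}
|\Delta(y)|\ge c\,2^T-2^{q+1}2^{C_0q}\ge1.
\end{equation}

\emph{Step 2: random weights.}
Let $\epsilon_1,\epsilon_2,\dots$ be the binary digits of $(X,Y,n)$, and let $K=O(q)$ be a power of two bounding their number.
Consider the multilinear polynomial
\[
\Sigma(r)=\sum_{X,Y,n}r^\epsilon\,\Delta(y),\qquad r^\epsilon=\prod_ir_i^{\epsilon_i},
\]
where the sum runs over~\eqref{eq:points}.
Choose the $r_i$ independently and uniformly from $\{1,\dots,2K\}$.
In the unsolvable case, \eqref{eq:no} gives
\[
|\Sigma(r)|\le(2K+1)^K2^{-q^2/2}.
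\]

In the solvable case, we argue as in the Schwartz--Zippel lemma.
If $\max(|a|,|a'|)\ge\mu>0$, then $|a+a'r_i|<\mu/(5K)$ for at most one value of $r_i$.
Indeed, two such values would give $|a'|<2\mu/(5K)$ and $|a|<(4K+1)\mu/(5K)$.
So, with probability at least $1-1/(2K)$, substituting one variable decreases the largest modulus of a coefficient by a factor of at most $5K$.
By~\eqref{eq:yes}, with probability at least $1/2$,
\[
|\Sigma(r)|\ge(5K)^{-K}=2^{-O(q\log q)}.
\]
Thus an approximation of $\Sigma(r)$ within $2^{-q^2}$ decides the instance with one-sided error.

\emph{Step 3: the right-hand side.}
Put
\[
b_x=\sum_{X,Y,n}r^\epsilon\sum_{j=0}^q(-1)^j\binom qj\,\ee\big(\theta(y+jh\mathbf e_2)\cdot x\big).
\]
Then $(A^+b)_0=t^{-\nu}\Sigma(r)$, and $t^{-\nu}\ge1$.
The map $\theta$ is affine, so $b$ is an entrywise product of three vectors.

The first is a combination of the $q+1$ plane waves with frequencies $\theta(y^-+jh\mathbf e_2)$, each of QTT rank one.
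The other two are the sums over $n$ and over $(X,Y)$.
They have the form in Lemma~\ref{lm:fourier}, with $g$ supported at $k=Nt\,t^wn$ and at $k=N\sigma t^w(X,Y,0,\dots,0)$, respectively.
These maps only shift binary digits.
For the sum over $n$, the vector $g$ has rank one, since every $N_j$ is a power of two.
For the sum over $(X,Y)$, either $w_1=w_2$ and both shifts are equal, or $\alpha=\alpha_*$ and $\cS$ is a product.
In both cases, Lemma~\ref{lm:line} provides the cores of $g$, and the weights $r^\epsilon$ do not increase their size.
Hence $b$ can be approximated in the QTT format to any polynomial number of digits in polynomial time.

Finally, assume that $\textsc{Solve}(f)$ has a polynomial-time algorithm.
On unit vectors $b$ with $p=1$, its output has length $L^{O(1)}$.
So all entries of $A^+$ have modulus at most $2^{L^{O(1)}}$.
Polynomially many digits of $b$ therefore determine $(A^+b)_0$ within $2^{-q^2-1}$.
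One call of the algorithm now gives $\Sigma(r)$ within $2^{-q^2}$, and \textsc{Exact Cover} belongs to $\mathrm{RP}$.
\end{proof}

\section{Inversion of standard difference operators}\label{sec:examples}

We conclude with several examples.
All parameters below are fixed algebraic numbers.
Two observations will be used.

First, principal parts multiply, so $f_1f_2$ is rationally elliptic if and only if both factors are.

Second, suppose that $F(\theta_0)=0$ and that $\nabla F(\theta_0)$ is a nonzero complex multiple of a real vector $a$ that is not proportional to a rational vector.
Then $a\cdot\eta$ is a principal part, up to a factor.
The hyperplane $a^\perp$ is not covered by the countably many rational hyperplanes, so $f$ is not rationally elliptic.

\subsection{One-dimensional and elliptic stencils}

If $f(z)=g(z^v)$ for a univariate Laurent polynomial $g$, then every principal part is a constant times a power of a rational linear form.
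So $f$ is rationally elliptic.
In particular, Theorem~\ref{thm:upper} covers every one-dimensional stencil with algebraic coefficients, including those with multiple roots or roots on the unit circle.

Suppose next that, at every real zero of $F$, the lowest-order Taylor form has no real zeros except the origin.
A principal part at such a point is this form, written in the coordinates $\eta$ and restricted to the variables of least weight.
Its real zeros have a vanishing coordinate.
So $f$ is both rationally and axially elliptic, whether or not $A$ is a Kronecker sum.
This includes the discrete Laplacian and its powers.
Corollary~\ref{cor:shift} then applies to the screened Poisson matrix considered in~\cite{vr}.

\subsection{The upwind scheme}

Let $d\ge2$ and $F(\theta)=\sum_ja_j(1-\ee(-\theta_j))$ with all $a_j>0$.
The only zero on the torus is $\theta=0$, and $\nabla F(0)=2\pi\sqrt{-1}\,a$.
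If $a$ is not proportional to a rational vector, then $f$ is not rationally elliptic.

If $a$ is proportional to $v\in\Z^d$, then near the origin
\[
|F(\theta)|\ge c\big(|v\cdot\theta|+|\theta|^2\big),\qquad|y\cdot\nabla F(\theta)|\le C\big(|v\cdot y|+|\theta||y|\big).
\]
These bounds give~\eqref{eq:M} with $v$, the coordinate vectors, and all $c_i=0$.
By Corollary~\ref{cor:equiv}, $f$ is rationally elliptic.

Thus the velocities $(1,1)$ and $(1,\sqrt2)$ lie on opposite sides of the dichotomy, although in both cases the symbol has a single zero and $\|A^+\|=O(N^2)$.
Neither stencil is axially elliptic.
For the velocity $(1,1)$, interleaving the digits is therefore essential: the approximate rank is polynomial in $L$ in the format~\eqref{eq:qtt} and exponential in $L$ in the sequential and Tucker--QTT formats.

\subsection{Helmholtz and wave stencils}

The five-point Helmholtz stencil with a fixed number of points per wavelength has the symbol
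\[
F(\theta)=4-s-2\cos2\pi\theta_1-2\cos2\pi\theta_2,\qquad0<s<8.
\]
For $s\ne4$, the zero set is a closed curve around $(0,0)$ or $(1/2,1/2)$ on which $\nabla F\ne0$.
Its normal takes irrational directions.
For $s=4$, we have $f=-z_1(1+z_2/z_1)(1+1/(z_1z_2))$.
Hence this stencil is rationally elliptic exactly when $s=4$.

The space-time periodic leapfrog scheme with Courant number $0<\mu\le1$ has the symbol $\sin^2\pi\theta_1-\mu^2\sin^2\pi\theta_2$.
For $\mu<1$, it vanishes simply on the curve $\pi\theta_1=\arcsin(\mu\sin\pi\theta_2)$, $0<\theta_2<1/2$, whose slope is not constant.
For $\mu=1$, we have $4f=(z_2-z_1)(1-1/(z_1z_2))$.
Hence this stencil is rationally elliptic exactly when $\mu=1$.

\appendix

\section{Proofs of Section~\ref{sec:symbols}}\label{app:symbols}

\begin{proof}[Proof of Lemma~\ref{lm:slow}]
Take $\kappa\le1/4$ with $\exp(4Cm\kappa)\le3/2$.
Assume first that $\delta_i(\theta)>0$ and $|v_i\cdot y|\le2\kappa\delta_i(\theta)$ for all $i$.
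On the segment from $\theta$ to $\theta+y$, we have $\delta_i\ge\delta_i(\theta)/2$.
So $g(s)=F(\theta+sy)$ satisfies $|g'|\le4Cm\kappa|g|$ on $[0,1]$.
Gronwall's inequality gives $|g(1)-g(0)|\le|g(0)|/2$.

In the general case, approximate $\theta$ by points $\theta'$ at which no $\delta_i$ vanishes.
If $\delta_i(\theta)=0$, then $v_i\cdot y=0$.
Thus $|v_i\cdot y|\le2\kappa\delta_i(\theta')$ for all $i$ once $\theta'$ is close to $\theta$, and we pass to the limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:baker}]
Identify $\theta$ with the point $z=(\ee(\theta_j))_j$ of the unit torus.
For $I\subset\{1,\dots,m\}$, let $X_I$ be the set on which $\delta_i=0$ exactly for $i\in I$.
If $\theta,\theta+y\in X_I$ and $y$ is small, then $v_i\cdot y=0$ for $i\in I$, so Lemma~\ref{lm:slow} applies.
Therefore the zeros of $f$ in $X_I$ form an open subset of $X_I$.

It follows that $f$ can vanish on the closure of $X_I\cap\{f\ne0\}$ only outside $X_I$, that is, only where $\delta_i=0$ for some $i\notin I$.
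The \L ojasiewicz inequality on this closure gives
\[
|f(z)|\ge c\prod_{i\notin I}|z^{v_i}-\ee(c_i)|^C\qquad\text{for } z\in X_I,\ f(z)\ne0.
\]

A nonzero linear form in fixed logarithms of algebraic numbers, with integer coefficients of modulus at most $n\ge2$, has modulus at least $n^{-C}$~\cite{bw}.
Apply this to logarithms of $\ee(c_i)$ and $-1$.
We get $|\zeta-\ee(c_i)|\ge N^{-C}$ for every $N$-th root of unity $\zeta\ne\ee(c_i)$.
At $\theta=k/N$, each $z^{v_i}$ is an $N$-th root of unity, and the lemma follows.
\end{proof}

\section{Proofs of Section~\ref{sec:explicit}}\label{app:explicit}

\begin{proof}[Proof of Lemma~\ref{lm:arc}]
Let $J=\{a,\dots,b\}$, and let $\Gamma$ be the boundary of the sector
\[
\tfrac12\le|\lambda|\le2,\qquad2\pi(a-\tfrac12)/N\le\arg\lambda\le2\pi(b+\tfrac12)/N.
\]
On the radial sides $\lambda^N<0$, and on the circular sides $|\lambda^N|=2^{\pm N}$.
So $|\lambda^{\pm N}-1|\ge1/2$ on $\Gamma$.
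By Cauchy's formula,
\[
\Pi_v(J)=\frac1{2\pi\sqrt{-1}}\oint_\Gamma R_v(\lambda)\,d\lambda.
\]

The distance from $\lambda\in\Gamma$ to the $N$-th roots of unity is at least $c\max(1/N,||\lambda|-1|)$.
We can therefore cut $\Gamma$ into $O(L)$ segments and circular arcs, each of length at least $c/N$ and at most half its distance to these roots.
On each piece, take $q$ equally spaced nodes $\lambda_j$ and put $\omega(\lambda)=\prod_j(\lambda-\lambda_j)$.

For an $N$-th root of unity $\zeta$, the error of polynomial interpolation of $\lambda\mapsto(\lambda-\zeta)^{-1}$ at these nodes is
\[
\frac{\omega(\lambda)}{\omega(\zeta)(\lambda-\zeta)}.
\]
On the piece, its modulus is at most $CN2^{-q}$.
Let $\beta_j$ be the integral of the $j$-th Lagrange basis polynomial over the piece, divided by $2\pi\sqrt{-1}$.
Since $P^v$ is unitary and its eigenvalues are $N$-th roots of unity, the error bound follows.
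The basis polynomials are bounded by $(Cq)^q$ on the piece, and their integrals are computed from their antiderivatives.
\end{proof}

\section{Proofs of Section~\ref{sec:ranks}}\label{app:ranks}

\begin{proof}[Proof of Lemma~\ref{lm:curve}]
Take a principal part $Q$ whose real zero set $Z$ contains a point with rationally independent coordinates.
We have $\dim Z<d$.
Let $Z^\circ$ be the dense subset on which $Z$ is locally a $C^2$ manifold.
The connected group $\{t^w:t>0\}$ preserves $Z^\circ$, and hence each of its finitely many components.
So every component has the origin in its closure.

Suppose that all tangent spaces of $Z^\circ$ are rational subspaces.
By continuity, the tangent space is constant on each component.
The component then lies in a translate of a proper rational subspace, and this translate passes through the origin.
Thus $Z$ lies in finitely many rational hyperplanes, which is a contradiction.

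Choose $\eta^0\in Z^\circ$ with a tangent space that is not rational.
Near $\eta^0$, the set $Z$ is the graph of a $C^2$ map of some of the coordinates, and one of its first derivatives at $\eta^0$ is irrational.
Permuting the columns of $S$ together with the weights, we may assume that this derivative is $\alpha=\partial\eta_2/\partial\eta_1$.
Let $H$ be the subspace on which all free coordinates except the first vanish.
Then the following holds.
\begin{quote}
$(*)$ There are $\rho,C>0$ such that for each $|s|\le\rho/C$ exactly one $y\in H$ satisfies $y_1=s$, $|y|_\infty\le\rho$ and $Q(\eta^0+y)=0$.
This point obeys $|y|_\infty\le C|s|$ and $|y_2-\alpha s|\le Cs^2$.
\end{quote}

Keep $S,w,\nu,H$ fixed, and let $z^0=(\ee(\theta_{0,j}))_j$, $\eta^0$ and $\alpha$ vary.
As functions of $z^0$, the Taylor coefficients of $F(\theta_0+S\eta/(2\pi))$ are Laurent polynomials with algebraic coefficients.
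Hence the triples $(z^0,2\pi\eta^0,\alpha)$ for which the order in~\eqref{eq:principal} is $\nu$ and $(*)$ holds form a semialgebraic set defined over the real algebraic numbers.

Its projection to the $\alpha$-axis is a finite union of intervals and algebraic points, and it contains an irrational number.
So it contains an algebraic irrational number, and the fibre over this number contains an algebraic point.
We replace the original data by this point.
Then $\theta_0$ and $\eta^0$ are computable in polynomial time.

Changing the sign of the second column of $S$ and of $\eta^0_2$ if necessary, we get $\alpha>0$.
For $\tau>0$, replacing $\eta^0$ by $\tau^w\eta^0$ preserves $(*)$ and multiplies $\alpha$ by $\tau^{w_2-w_1}$.
If $w_1\ne w_2$, we use this to make $\alpha=\alpha_*$.
The new point is still computable in polynomial time.

Let $\gamma(s)$ be the point $y$ in $(*)$.
The map $\gamma$ is semialgebraic and has a compact graph, so it is continuous.
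It satisfies~\eqref{eq:curve}.
On a small closed cube in $H$, the function $y_2-\gamma_2(y_1)$ has modulus at most $1/2$ and vanishes wherever $Q(\eta^0+y)$ does.
The \L ojasiewicz inequality gives~\eqref{eq:loj} for a smaller $\rho$, after its constant is absorbed into the exponent.

Now suppose that $f$ is not axially elliptic.
Take $S=I$ and a principal part with a zero in $(\R\setminus\{0\})^d$.
By density, there is such a zero $\eta^0\in Z^\circ$.
The tangent space at $\eta^0$ contains the vector $(w_j\eta^0_j)_j$, which has no zero entries.
So in a graph representation of $Z$, some first derivative $\alpha$ is nonzero.
After renumbering, $(*)$ holds, and we conclude as before.
\end{proof}

\section{Proofs of Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lm:line}]
We use two constructions, because too little is known about the binary digits of $\alpha$ to rely on one.
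If many stretches of digits are not periodic, they encode a subset-sum problem.
Otherwise, an integer multiple of $\alpha$ has long constant stretches of digits, and multiplication by $\alpha$ copies bits over long distances.

Put $K=2^{n^2+1}$ and $u=n^2+n+4$, so that $K\ge2(n+1)^n$ and $n2^{-u}\le1/(8K)$.
In both constructions, $m$ is chosen so that all the numbers $X$ and the integers nearest to $\alpha X$ are less than $2^m$.

\emph{First construction.}
Suppose that we have integers $1\le q_j\le2^u$ and $0\le l_j\le n^{O(1)}$, $j=1,\dots,n$, with
\begin{equation}\label{eq:windows}
2^{-u-1}<\nint{q_j2^{l_j}\alpha}\le2^{-u},\qquad l_{j+1}\ge l_j+2u+2.
\end{equation}
Put $s_j=\sum_iM_{ij}(n+1)^{i-1}$ and $s_0=\sum_i(n+1)^{i-1}$.
A vector $x\in\{0,1\}^n$ solves the instance if and only if $\sum_js_jx_j\equiv s_0\pmod K$.
By~\eqref{eq:windows}, a division gives integers $1\le k_j\le2^{u+1}$ with $\nint{k_jq_j2^{l_j}\alpha-s_j/K}\le2^{-u}$.
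Define
\[
\cS_1=\Big\{64K\sum_jx_jk_jq_j2^{l_j}:\ x\in\{0,1\}^n\Big\},\qquad
\cS_2=\bigcup_{|i|\le8}\{0\le Y<2^m:\ Y\equiv64s_0+i\ (\mathrm{mod}\ 64K)\}.
\]
The summands in $\cS_1$ occupy disjoint blocks of digits, so its indicator has rank at most $2$.
The indicator of $\cS_2$ has rank at most $17$.

For $X\in\cS_1$, the number $\alpha X$ is within $8$ of $64\sum_js_jx_j$ modulo $64K$.
If $x$ is a solution, the integer nearest to $\alpha X$ lies in $\cS_2$.
If it is not, then $\alpha X$ is at distance at least $48$ from $\cS_2$.
So $\cS=\cS_1\times\cS_2$ is as required.

For $\alpha=\alpha_*$, the numbers $q_j=1$ and $l_j=(u+j)^2-u-1$ satisfy~\eqref{eq:windows}.
This settles that case.

\emph{Searching for~\eqref{eq:windows}.}
Let $\alpha$ be algebraic, and let $\Lambda=n^{O(1)}$ be a bound specified below.
Start with $a_1=0$.
Given $a_j\le\Lambda$, use continued fractions to find $1\le q_j\le2^u$ with $\nint{q_j2^{a_j}\alpha}\le2^{-u}$.
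Let $l_j\ge a_j$ be the first exponent with $\nint{q_j2^{l_j}\alpha}>2^{-u-1}$, and set $a_{j+1}=l_j+2u+2$.

Doubling a number doubles its distance to $\Z$ as long as this distance is at most $1/4$.
Hence $l_j=O(\Lambda+u)$ by Liouville's inequality, and
\begin{equation}\label{eq:run}
\nint{q_j2^l\alpha}\le2^{l-l_j-u}\qquad\text{for } a_j\le l\le l_j.
\end{equation}
All these computations with a fixed algebraic number take polynomial time.
If $n$ steps are completed, then~\eqref{eq:windows} holds and we are done.

\emph{Second construction.}
Otherwise, fewer than $n$ intervals $[a_j,a_{j+1})$ cover $[0,\Lambda]$.
Let $W\le2^{nu}$ be the product of the $q_j$ found, and put
\[
\mathcal E=\{l\in\Z:\ l\le\Lambda,\ \nint{W2^l\alpha}>1/(32n^2)\}.
\]
By~\eqref{eq:run}, each of the intervals contains $O(nu)$ elements of $\mathcal E$.
There are also only $O(nu)$ negative elements.
Thus $|\mathcal E|\le E:=C_2n^2u$, where the integer $C_2$ depends on $\alpha$ but not on $\Lambda$.

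Put $G=2n^2E+nu+9$.
Liouville's inequality gives $\nint{W2^{nG}\alpha}\ge2^{-O(nG)}$.
By doubling, we find an integer $\ell$ with
\[
nG\le \ell\le C_3nG,\qquad\nint{W2^\ell\alpha}\ge1/4,
\]
where the integer $C_3$ depends only on $\alpha$.
The bound used above is $\Lambda=(n+3)C_3nG$.
This is not circular, since $G$ and $C_3$ do not depend on $\Lambda$.

For $0\le i\le n$ and $1\le j\le n$, let \emph{slot} $(i,j)$ consist of the $G$ digit positions starting at $i\ell+jG$.
The slots are disjoint.
For each $a=(i,j)$ with $i\ge1$, choose a position $p_a$ such that $p_a-8,\dots,p_a+nu$ lie in slot $a$ and
\[
p_b-p_a+\ell\notin\mathcal E\qquad\text{for all } a\ne b.
\]
This can be done greedily, because there are more than $2n^2E$ candidates and each earlier choice excludes at most $2E$.
Note that $p_b-p_a+\ell\le\Lambda$.

Consider the numbers
\begin{equation}\label{eq:X}
X=W\sum_ax_a2^{p_a},\qquad x_a\in\{0,1\}.
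\end{equation}
Modulo $1$, the number $2^{\ell-p_a}\alpha X$ is within $1/32$ of $x_aW2^\ell\alpha$.
So its distance to $\Z$ is at most $1/32$ if $x_a=0$, and at least $7/32$ if $x_a=1$.

For an integer $Y\ge0$, let $Y_a$ be the fractional part of $2^{\ell-p_a}Y$, truncated to eight binary digits.
Put $y_a=1$ if $\nint{Y_a}>1/8$, and $y_a=0$ otherwise.
If $|Y-\alpha X|<8$, then $Y_a$ is within $1/32+1/256$ of $2^{\ell-p_a}\alpha X$ modulo $1$, because $p_a-\ell\ge8$.
Therefore
\begin{equation}\label{eq:copy}
|Y-\alpha X|<8\quad\Longrightarrow\quad y_a=x_a\ \text{ for all } a.
\end{equation}
The bit $y_{i+1,j}$ depends on eight digits of $Y$ located in slot $(i,j)$.

Let $\cS$ consist of the pairs $(X,Y)$ with $X$ of the form~\eqref{eq:X} such that
\[
\sum_jM_{ij}x_{ij}=1\quad(1\le i\le n),\qquad y_{i+1,j}=x_{ij}\quad(1\le i<n,\ 1\le j\le n).
\]
Membership in $\cS$ can be tested in one pass over the digits with bounded memory.
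In slot $(i,j)$, we check that the digits of $X$ spell $0$ or $W2^{p_{ij}}$, and we compare $x_{ij}$ with $y_{i+1,j}$.
Between slots, we remember only the current partial sum of row $i$, rejecting if it exceeds $1$.
The transition matrices of this test are QTT cores of the indicator of $\cS$.

If $(X,Y)\in\cS$ and $|Y-\alpha X|<8$, then by~\eqref{eq:copy} the bits $x_{ij}$ do not depend on $i$, so they solve the instance.
Conversely, given a solution $(x_j)$, put $x_{ij}=x_j$ and let $Y$ be the integer nearest to $\alpha X$.
By~\eqref{eq:copy}, the pair $(X,Y)$ belongs to $\cS$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:fourier}]
Consider the one-dimensional kernel $\ee(-kx/N)$, with the digits of $k$ and $x$ taken in opposite orders.
By~\cite[Theorem~4]{cl}, for $n\ge2$ it has an explicit QTT approximation of rank $n+1$ with entrywise error at most
\[
L\,\big(1+\log(n+1)\big)^L(C/n)^n.
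\]
The cores consist of exponentials and values of Chebyshev--Lobatto cardinal polynomials, so they are computable in polynomial time.
An error $2^{-p'}$ is reached with $n=O(L+p')$.

The kernel $\ee(Sk\cdot x/N)$ is an entrywise product of $\sum_{i,j}|S_{ij}|$ such kernels or their conjugates.
Reverse the order of the cores of $g$, transposing each of them, and multiply by the approximate kernel.
Since $\log(2+\sum_k|g_k|)$ is polynomially bounded in the input length, a polynomially large $p'$ suffices.
\end{proof}

\end{document}
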